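\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\setlist[enumerate]{label=\upshape(\roman*),itemsep=1pt}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{How much can a conjugate gradient-type direction accelerate\\ the subgradient extragradient method?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arzuka, Chaipunya and Kumam put a conjugate gradient-type direction into the prediction step of the subgradient extragradient method in order to speed it up. This paper determines what that direction can achieve on its own when its parameters $\Theta_j$ are free. On affine monotone equations it gives full acceleration: with a constant step size, one explicit sequence of zeros and ones improves the residual after $N$ steps from order $N^{-1/2}$ to the optimal order $N^{-1}$. On nonlinear monotone problems this gain disappears. We construct a single Lipschitz monotone operator on which every sequence $\Theta_j\in[0,1]$, even one chosen with full knowledge of the operator, leaves a residual of order at least $N^{-1/2}$. This bound is sharp. For arbitrary $\Theta_j\ge0$ we prove the bound $N^{-1/2-o(1)}$. Finally, every sequence in $[0,1]$ that accelerates on bilinear games diverges on one fixed monotone problem.

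\medskip
\noindent{\bf Keywords:} Conjugate gradient; Extragradient method; Lower bounds; Variational inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $B:H\to H$. The variational inequality problem asks for $x^*\in C$ with
\[
\langle B(x^*),x-x^*\rangle\ge0,\qquad\forall x\in C.
\]
For a monotone and $L$-Lipschitz operator, the basic solver is the extragradient method of Korpelevich \cite{Kor}:
\begin{equation}\label{eq:EG}
\begin{cases}
w_j=P_C(x_j-\lambda B(x_j)),\\
x_{j+1}=P_C(x_j-\lambda B(w_j)),
\end{cases}
\end{equation}
where $0<\lambda L<1$. The subgradient extragradient method of Censor, Gibali and Reich \cite{CGR} performs the second projection onto the supporting half-space $T_j\supset C$ produced by the first. When $C=H$, the two methods coincide and accuracy is measured by the residual $\|B(x_N)\|$. Its worst-case order is $N^{-1/2}$ \cite{GPDO,GLG,COZ}. The best order for a first-order method is $N^{-1}$, and it is attained by anchoring \cite{YR}.

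Building on the directions of Iiduka and Yamada \cite{IY}, Arzuka, Chaipunya and Kumam \cite{ACK} (see also \cite{ACK2}) proposed the scheme
\begin{equation}\label{eq:ACK}
\begin{cases}
d_{j+1}=-B(x_j)+\Theta_jd_j,\qquad \Theta_j=\Gamma_j/\max\{\|d_j\|,\psi\},\\
w_j=P_C(x_j+\lambda_jd_{j+1}),\\
x_{j+1}=\alpha_j\rho+(1-\alpha_j)P_{T_j}(x_j-\lambda_jB(w_j)),\\
\lambda_{j+1}=\min\{\lambda_j,\ \mu\|w_j-x_j\|/\|B(w_j)-B(x_j)\|\},
\end{cases}
\end{equation}
with $\mu\in(0,1)$, $\Gamma_j\ge0$ and $\sum_j\Gamma_j<\infty$. Unlike the usual momentum, this memory enters only the prediction $w_j$, and it stores the values $B(x_j)$, which are not the ones used to move $x_j$. Its purpose is faster convergence. However, the analysis in \cite{ACK} treats it as a summable error, and the evidence for a speed-up is numerical.

We therefore ask: \emph{if the parameters $\Theta_j\ge0$ may be chosen freely, how much can this direction accelerate the method?} Anchoring is a separate source of acceleration, so we set $\alpha_j=0$. We also take $C=H$. The answer has three parts.
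\begin{enumerate}
\item One explicit sequence $\Theta_j\in\{0,1\}$ gives $\|B(x_N)\|=O(1/N)$ for all $N$ and all solvable affine monotone problems (Theorem \ref{thm:affine}).
\item For each $N$ there is a monotone Lipschitz operator on which \emph{all} sequences $\Theta_j\in[0,1]$ give $\min_{j\le N}\|B(x_j)\|\ge cN^{-1/2}$. This matches the upper bound for \eqref{eq:EG}. Moreover, any such sequence that improves this order on bilinear games diverges on one fixed monotone problem (Theorem \ref{thm:sharp}).
\item For each large $N$ there is a monotone Lipschitz operator on which \emph{all} sequences $\Theta_j\ge0$ give $\min_{j\le N}\|B(x_j)\|\ge N^{-1/2-o(1)}$ (Theorem \ref{thm:all}).
\end{enumerate}
In (ii) and (iii) the operator is fixed before the parameters. Thus (iii) covers the rule in \eqref{eq:ACK} with any $\Gamma_j\ge0$, the Fletcher--Reeves and nonnegative Polak--Ribi\`ere rules, and any restart test, line search or random choice of $\Theta_j\ge0$.

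The closest lower bound that we know is that of Golowich, Pattathil and Daskalakis \cite{GPD}, which extends \cite{GPDO}. It gives the order $N^{-1/2}$ for methods with finite memory and constant coefficients, using affine operators. Our class has unbounded memory and coefficients that may depend on time and on the problem. By (i), no affine operator can give the correct bound for it. A similar gap between linear and nonlinear problems is known for the heavy-ball method in convex minimization, with constant parameters \cite{GTD} and with predetermined ones \cite{MZ}. Penalizing long steps by overshoot on a piecewise quadratic function, which is one ingredient of (iii), appears in \cite{KS,MZ}.

On the affine side, Azizian et al.\ \cite{Az} accelerate the extragradient method on bilinear games by momentum tuned to the spectrum. Shugart and Altschuler \cite{SA} reach optimal rates on bilinear and quadratic games with asymmetric and negative step sizes. Wu et al.\ \cite{WZCL} obtain $O(N^{-1+\varepsilon})$ at all times on biaffine games with two unbounded step-size sequences. The order $N^{-1}$ is thus not new in itself. The new point in (i) is that the direction of \cite{ACK} reaches it at all times, with a constant step size, for every monotone linear part.

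Section \ref{sec:pre} collects two tools. Section \ref{sec:alg} states the algorithm and proves (i). Section \ref{sec:ex} builds the examples that prove (ii) and (iii), and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$, coordinatewise for vectors. When two points are compared, $\Delta f$ is the difference of the values of $f$ at those points. We identify $\mathbb R^2$ with $\mathbb C$ when convenient.

\begin{definition}
An operator $B:H\to H$ is \emph{monotone} if $\langle\Delta B,\Delta x\rangle\ge0$ for every pair of points, and \emph{$L$-Lipschitz} if $\|\Delta B\|\le L\|\Delta x\|$ for every pair of points.
\end{definition}

Monotone operators are pseudomonotone, so our lower bounds also hold for the problem class of \cite{ACK}.

\begin{lemma}[Crouzeix and Palencia \cite{CP}]\label{lem:CP}
If $A$ is a bounded operator on a complex Hilbert space and $P$ is a polynomial, then
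\[
\|P(A)\|\le(1+\sqrt2)\sup_{\|x\|=1}|P(\langle Ax,x\rangle)|.
\]
\end{lemma}

Our examples use the function $g(s)=s_+-\log(1+s_+)$. It is convex and $C^1$, with $g'(s)=s_+/(1+s_+)\in[0,1]$ and $0\le g(s)\le s_+$.

\begin{lemma}\label{lem:g}
Let $s\ge0$ and $\hat s\le s$. Then
\begin{enumerate}
\item $s^2/(2(1+s))\le g(s)\le s^2/2$;
\item $g(\hat s)-g(s)+g'(s)(s-\hat s)\ge (s-\hat s_+)^2/(2(1+s)^2)$;
\item $g(\hat s)\,(g'(s)-g'(\hat s))\le g(s)(s-\hat s)/(1+s)^2$ if $\hat s\ge0$.
\end{enumerate}
Moreover, $|\Delta(g-g'g)|\le|\Delta g|$ for any two real points.
\end{lemma}
\begin{proof}
Part (i) follows from $g(s)=\int_0^s r(1+r)^{-1}dr$. The left side of (ii) is nonincreasing in $\hat s\le s$, so we may replace $\hat s$ by $\hat s_+$ and use $g''\ge(1+s)^{-2}$ on $(0,s]$. For (iii), note that $g'(s)-g'(\hat s)=(s-\hat s)/((1+s)(1+\hat s))$ and that $g(r)/(1+r)$ is nondecreasing on $[0,\infty)$. Finally, (i) gives $0\le g''g\le (g')^2/2$ on $(0,\infty)$. Hence $(g-g'g)'=g'-(g')^2-g''g$ lies in $[-g'/2,g']$ there, and both $g$ and $g-g'g$ vanish on $(-\infty,0]$.
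\end{proof}

\section{The Algorithm}\label{sec:alg}
We work under the following conditions.

\begin{assumption}\label{ass}
The operator $B:H\to H$ is monotone and $L$-Lipschitz, the set $Z=B^{-1}(0)$ is nonempty, and $\gamma:=\lambda L\in(0,1)$.
\end{assumption}

\begin{algo}[Extragradient method with a conjugate gradient-type direction]\label{alg}\leavevmode

\noindent\textbf{Initialization:} Take $x_0\in H$, $d_0=-B(x_0)$ and $j=0$.

\noindent\textbf{Step 1:} Choose $\Theta_j\ge0$ and put $d_{j+1}=-B(x_j)+\Theta_jd_j$.

\noindent\textbf{Step 2:} Put $w_j=x_j+\lambda d_{j+1}$.

\noindent\textbf{Step 3:} Put $x_{j+1}=x_j-\lambda B(w_j)$, increase $j$ by one and return to Step 1.
\end{algo}

This is \eqref{eq:ACK} with $C=T_j=H$, $\alpha_j=0$ and free $\Theta_j$. Indeed, when $\lambda_0L\le\mu$, the self-adaptive rule keeps $\lambda_j=\lambda_0$. Our lower bounds therefore hold under that rule for every $\lambda_0$: use the examples with $\lambda=\lambda_0$ and Lipschitz constant $\min\{L,\mu/\lambda_0\}$.

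In all lemmas, examples and proofs we replace $B$ by $\lambda B$, so that $\lambda=1$ and $L=\gamma$. Unless stated otherwise, the constants $c,c_1,c_2$ and those in $O(\cdot)$ are positive and depend only on $\gamma$. Put $v_j=-d_{j+1}$ and $x_{-1}=x_0$. For $-1\le i\le j$ put
\[
\pi_{ij}=\Theta_{i+1}\cdots\Theta_j\quad(\pi_{jj}=1),\qquad \sigma_j=\sum_{i=-1}^j\pi_{ij}.
\]
The algorithm becomes
\begin{equation}\label{eq:rec}
v_j=\Theta_jv_{j-1}+B(x_j)=\sum_{i=-1}^j\pi_{ij}B(x_i),\qquad w_j=x_j-v_j,\qquad x_{j+1}=x_j-B(w_j).
\end{equation}
Thus $\sigma_j\ge1$ is the total weight of the memory.

We now describe the accelerating parameters. Let $K=\lceil8/(1-\gamma)^2\rceil$. An \emph{$m$-cycle} is a string of $Km+1$ zeros followed by $m-1$ ones. The \emph{switching sequence} consists of stages $n=0,1,2,\dots$, where stage $n$ consists of $2^{n-i}$ copies of the $4^i$-cycle for $i=0,1,\dots,n$ in turn.

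If $B$ is multiplication by $a\in\mathbb C$, a step with $\Theta_j=1$ multiplies the column $(x_j,v_{j-1})$ by
\[
M(a)=\begin{pmatrix}E(a)&a\\ a&1\end{pmatrix},\qquad E(a)=1-a+a^2.
\]
A step with $\Theta_j=0$ applies the same matrix to $(x_j,0)$. Let $F_l(a)$ be the upper left entry of $M(a)^l$. Then an $m$-cycle multiplies $x$ by $E(a)^{Km}F_m(a)$.

\begin{lemma}\label{lem:cycle}
Let $\Omega=\{a\in\mathbb C:\re a\ge0,\ |a|\le\gamma\}$. There is $\delta\in(0,1)$, depending only on $\gamma$, such that for all $a\in\Omega$ and $m\ge1$:
\begin{enumerate}
\item $|E(a)|\le1$, and $|E(a)^{Km}F_l(a)|\le1$ for $0\le l\le m$;
\item $|E(a)^{Km}F_m(a)|\le\delta$ if $1/4\le m|a|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $h=\re a+|a|^2$. Expanding the square gives
\[
|E(a)|^2=1-2|1-a|^2\re a-|a|^2(1-|a|^2)\le1-(1-\gamma)^2h,
\]
so $|E(a)|^K\le\exp(-4h)$. Next,
\[
M(a)=I-aU+a^2\operatorname{diag}(1,0),\qquad U=\begin{pmatrix}1&-1\\-1&0\end{pmatrix}.
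\]
The symmetric matrix $U$ has eigenvalues $\varphi=(1+\sqrt5)/2$ and $-1/\varphi$, with eigenvectors $(\varphi,-1)$ and $(1,\varphi)$. Hence $\|I-aU\|^2=\max\{|1-\varphi a|^2,|1+a/\varphi|^2\}\le1+3h$, and $\|M(a)\|\le\exp(3h)$. Therefore
\begin{equation}\label{eq:cyc}
|E(a)^{Km}F_l(a)|\le\exp(-mh),\qquad0\le l\le m,
\end{equation}
which proves (i).

If (ii) fails, there is a sequence of pairs $(m,a)$ with $1/4\le m|a|\le1$ along which $|E(a)^{Km}F_m(a)|\to1$. By \eqref{eq:cyc}, $mh\to0$. So $m\to\infty$ and, along a subsequence, $ma\to\ii t$ with $t$ real and $1/4\le|t|\le1$. Then $M(a)^m\to\exp(-\ii tU)$, and
\begin{equation}\label{eq:gold}
|F_m(a)|^2\to\left|\frac{\varphi^2\exp(-\ii\varphi t)+\exp(\ii t/\varphi)}{1+\varphi^2}\right|^2=1-\frac45\sin^2\frac{\sqrt5\,t}{2}<1.
\end{equation}
Since $|E(a)|\le1$, this is a contradiction.
\end{proof}

Formula \eqref{eq:gold} shows that a run of ones averages a forward and a backward rotation. A similar cancellation of phases underlies the Lookahead method for games \cite{LA}, where the averaging is explicit.

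\begin{theorem}\label{thm:affine}
Let Assumption \ref{ass} hold with $B(x)=Ax+b$, where $A$ is linear. Run Algorithm \ref{alg} with the switching sequence. Then $x_j$ converges strongly to $z=P_Z(x_0)$, and
\begin{equation}\label{eq:upper}
\|B(x_j)\|\le\frac{c\,\|x_0-z\|}{\lambda j},\qquad\forall j\ge1.
\end{equation}
If $x_0-z=A^\nu y$ for an integer $\nu\ge1$, then also $\|x_j-z\|\le c(\gamma,\nu)\|y\|(\lambda j)^{-\nu}$.
\end{theorem}
\begin{proof}
Each cycle starts with a zero, which clears the memory. Thus $x_j-z=P_j(A)(x_0-z)$, where $P_j$ is the product of the polynomials $E^{Km}F_m$ of the completed cycles and of one factor $E^l$ or $E^{Km}F_l$. By Lemma \ref{lem:cycle}(i), every factor has modulus at most $1$ on $\Omega$.

Let $j\ge K+1$ and let $n$ be the last completed stage. Stage $k$ has fewer than $2(K+1)4^k$ steps, so $j\le11(K+1)4^n$. Suppose that $a\in\Omega$ and $4^{-i-1}<|a|\le4^{-i}$ with $0\le i\le n$. Then Lemma \ref{lem:cycle}(ii) applies to $2^{n-i}\ge\sqrt{4^n|a|}$ cycles of stage $n$. Together with the bound $|P_j|\le1$ for $|a|\le4^{-n-1}$, this gives
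\[
|P_j(a)|\le\delta^{\sqrt{4^n|a|}-1},\qquad a\in\Omega.
\]
Consequently $\sup_\Omega|a^\nu P_j(a)|\le c(\gamma,\nu)j^{-\nu}$. After enlarging the constant, this holds for $1\le j\le K$ as well.

The complexification of $A$ has its numerical range in $\Omega$. Lemma \ref{lem:CP} gives $\|P_j(A)\|\le1+\sqrt2$ and $\|A^\nu P_j(A)\|\le(1+\sqrt2)c(\gamma,\nu)j^{-\nu}$, which proves both rates. Monotonicity implies $\ker A=\ker A^*$, so $x_0-z\in(\ker A)^\perp$ lies in the closure of the range of $A$. The operators $P_j(A)$ are uniformly bounded and tend to zero pointwise on that range. Hence $x_j\to z$.
\end{proof}

Suppose in addition that $L\operatorname{dist}(x,Z)\le\kappa\|B(x)\|$ for all $x$. By \eqref{eq:upper}, the first $\lceil2c\kappa/\gamma\rceil$ steps halve the distance to $Z$. Repeating those parameters periodically gives relative accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ steps.

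\section{Worst-Case Examples}\label{sec:ex}
The first example shows that acceleration requires $\sigma_j$ to be large on average. The later ones show that nonlinear operators do not tolerate this. Throughout the section,
\[
\beta=\gamma/4,\qquad\eta=\beta^2/2.
\]

\begin{example}[A rotation, as in \cite{GPDO}]\label{ex:rot}
Let $H=\mathbb C$, $B(x)=\ii\omega x$ with $0<\omega\le\gamma$, and $x_0=1$. This is a bilinear game. By \eqref{eq:rec}, $x_{j+1}=(1-\ii\omega)x_j+\ii\omega v_j$. As long as $|x_0|,\dots,|x_j|\le2$, we have $|v_j|\le2\omega\sigma_j$, and so $\bigl||x_{j+1}|-|x_j|\bigr|\le3\omega^2\sigma_j$. By induction,
\begin{equation}\label{eq:rot}
6\omega^2\sum_{j=0}^{J-1}\sigma_j\le1\quad\Longrightarrow\quad|B(x_J)|\ge\omega/2.
\end{equation}
For the rule in \eqref{eq:ACK} with fixed $\psi>0$ and $\Gamma_j\to0$, the $\sigma_j$ are bounded independently of the problem. So that rule does not improve the order $N^{-1/2}$ even on rotations.
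\end{example}

\subsection{A cell that detects long memory}

\begin{example}[The cell]\label{ex:cell}
For $(s,t)\in\mathbb R^2$ and an input $k\ge0$, put
\[
e(s,t)=t-\eta g(s),\qquad\Phi(s,t;k)=\beta\bigl(g(s)-k,\ e(s,t)+\eta g'(s)g(s)-k\bigr).
\]
We study \eqref{eq:rec} when the input acts only at the predicted points. That is, $v_{-1}=\Phi(s_0,t_0;0)$ and
\begin{equation}\label{eq:cell}
\begin{cases}
v_j=\Theta_jv_{j-1}+\Phi(s_j,t_j;0),\\
(\hat s_j,\hat t_j)=(s_j,t_j)-v_j,\\
(s_{j+1},t_{j+1})=(s_j,t_j)-\Phi(\hat s_j,\hat t_j;k_j).
\end{cases}
\end{equation}
Write $v_j=(p_j,p_j')$, $e_j=e(s_j,t_j)$, $\hat e_j=e(\hat s_j,\hat t_j)$, and
\[
V_j=p_j'-\eta g'(s_j)p_j,\qquad D_j=\eta\bigl(g(\hat s_j)-g(s_j)+g'(s_j)p_j\bigr)\ge0.
\]
These definitions give the identity
\begin{equation}\label{eq:id}
\hat e_j=e_j-V_j-D_j.
\end{equation}
\end{example}

The variable $s$ decays only polynomially. Through the curvature term $D_j$, it keeps feeding the part $V_j$ of the memory that is transversal to the curve $e=0$. This part grows exponentially when $\Theta_j$ is close to $1$. All these quantities stay nonnegative, so no choice of parameters can cancel the growth.

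\begin{lemma}\label{lem:cell}
In \eqref{eq:cell}, let $s_0,e_0\ge0$. Assume that either
\begin{enumerate}[label=\upshape(\alph*)]
\item $k_j=0$ for all $j$, or
\item $\Theta_j\le1$ and $k_j\ge(\hat s_j)_-$ for all $j$.
\end{enumerate}
Then, for all $j\ge0$, we have $s_j,e_j,V_j\ge0$, $\hat s_j\le s_j$, and
\begin{gather}
s_j-\beta g(s_j)+\beta k_j\le s_{j+1}\le s_j+\beta k_j,\label{eq:s}\\
V_{j+1}\ge(\Theta_{j+1}+\beta^2)V_j+\beta^2(e_j+D_j).\label{eq:V}
\end{gather}
If $s_i\ge\beta$ for some $i\ge0$, then for all $T\ge0$,
\begin{equation}\label{eq:timer}
s_{i+T}\ge\frac{\beta}{T+1},\qquad D_{i+T}\ge\frac{(\beta/2)^8}{(T+1)^4}.
\end{equation}
\end{lemma}
\begin{proof}
We have $V_0=(1+\Theta_0)\beta e_0\ge0$. Suppose that $s_j,e_j,V_j\ge0$. Since $g\ge0$, we have $p_j\ge\beta g(s_j)$. So the point $\bar s=s_j-\beta g(\hat s_j)$ satisfies
\[
\hat s_j\le s_j-\beta g(s_j)\le\bar s\le s_j.
\]
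As $s_{j+1}=\bar s+\beta k_j$, we obtain \eqref{eq:s} and $s_{j+1}\ge0$. Convexity and $g'(\hat s_j)\le g'(\bar s)$ give
\[
g(s_{j+1})\le g(\bar s)+\beta k_j\le g(s_j)-\beta g'(\hat s_j)g(\hat s_j)+\beta k_j.
\]
We combine this with \eqref{eq:id} and with
\begin{equation}\label{eq:t}
t_{j+1}=t_j-\beta\hat e_j-\beta\eta g'(\hat s_j)g(\hat s_j)+\beta k_j
\end{equation}
to find
\begin{equation}\label{eq:e}
e_{j+1}\ge(1-\beta)e_j+\beta V_j+\beta D_j+\beta(1-\eta)k_j\ge0.
\end{equation}
The first line of \eqref{eq:cell} yields
\[
V_{j+1}=\Theta_{j+1}V_j+\beta e_{j+1}-\eta\,\Theta_{j+1}\bigl(g'(s_{j+1})-g'(s_j)\bigr)p_j.
\]
In case (a), $g'(s_{j+1})\le g'(s_j)$. In case (b), $p_j=s_j-\hat s_j\le s_j+k_j$, so \eqref{eq:s} gives
\[
\bigl(g'(s_{j+1})-g'(s_j)\bigr)p_j\le\frac{\beta k_j(s_j+k_j)}{(1+s_j)(1+s_j+\beta k_j)}\le k_j.
\]
In both cases $V_{j+1}\ge\Theta_{j+1}V_j+\beta e_{j+1}-\eta k_j$. Now \eqref{eq:V} follows from \eqref{eq:e}, because $\beta^2(1-\eta)\ge\eta$ and $1-\beta\ge\beta$. This closes the induction.

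The map $s\mapsto s-\beta g(s)$ is increasing. By Lemma \ref{lem:g}(i), its value at $\beta/(T+1)$ is at least $\beta/(T+2)$. This proves the first part of \eqref{eq:timer}. Finally, $s_j-(\hat s_j)_+\ge\beta g(s_j)$, so Lemma \ref{lem:g}(i),(ii) give $D_j\ge\eta\beta^2g'(s_j)^4/8$. Since $g'(s_{i+T})\ge\beta/(2(T+1))$, the second part follows.
\end{proof}

Call an interval of nonnegative integers $I=\{j_0,\dots,j_0+m-1\}$ a \emph{block} if $\pi_{j_0,j_0+m-1}\ge1/2$.

\begin{lemma}\label{lem:block}
There is $m_0\ge2$, depending only on $\gamma$, with the following property. In case {\upshape(b)} of Lemma \ref{lem:cell}, let $I$ be a block of length $m\ge m_0$ starting at $j_0$. If $k_j\le Y$ and $-\hat e_j\le Y$ for all $j\in I$, then $Y\ge\exp(\eta m)D_{j_0}$.
\end{lemma}
\begin{proof}
We show that $e_j$ grows at most polynomially on $I$, while $V_j$ grows exponentially. For $1\le l\le m$ put $j=j_0+l-1$ and $u_l=e_j+Y$. By \eqref{eq:id},
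\begin{equation}\label{eq:VD}
V_j+D_j\le u_l.
\end{equation}
For $j_0\le i\le j$ we have $\pi_{ij}\ge1/2$, and \eqref{eq:s} gives $g(s_i)\ge g(s_j)-lY$. Hence $p_j\ge\frac12l\beta(g(s_j)-lY)$, and so
\begin{equation}\label{eq:p}
\beta g(s_j)\le2p_j/l+lY.
\end{equation}
By convexity, $g(s_{j+1})\ge g(s_j)-\beta g'(s_j)g(\hat s_j)$. With \eqref{eq:t}, this gives
\[
e_{j+1}\le e_j+Y+f_j,\qquad f_j=\eta\beta g(\hat s_j)\bigl(g'(s_j)-g'(\hat s_j)\bigr).
\]
If $\hat s_j\le0$, then $f_j=0$. Otherwise $p_j\le s_j$, and Lemma \ref{lem:g}(iii), \eqref{eq:p} and Lemma \ref{lem:g}(ii) give, in turn,
\[
f_j\le\frac{\eta\beta g(s_j)p_j}{(1+s_j)^2}\le\frac{2\eta p_j^2}{l(1+s_j)^2}+lY\le\frac4lD_j+lY.
\]
By \eqref{eq:VD}, we conclude that $u_{l+1}\le(1+4/l)u_l+2lY$ for $l<m$. Divide by $(l+1)^4$, use $1+4/l\le(1+1/l)^4$, and sum over $l$. The result is
\[
V_{j_0+m-1}\le u_m\le m^4(e_{j_0}+2Y).
\]
On the other hand, \eqref{eq:V} and $\Theta_j+\beta^2\ge(1+\beta^2)\Theta_j$ give
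\[
V_{j_0+m-1}\ge\tfrac12\beta^2(1+\beta^2)^{m-2}(e_{j_0}+D_{j_0}).
\]
Since $\log(1+\beta^2)>\eta$, the coefficient on the right is at least $2m^4\exp(\eta m)$ for large $m$. Comparing the two bounds proves the lemma.
\end{proof}

\subsection{The sharp bound for parameters between zero and one}
A single cell recovers from a long block if enough ordinary extragradient steps follow. To prevent this, we use one cell for each dyadic scale, and we store each amplified signal in the slow variable of the cell of matching size.

\begin{example}[Coupled cells]\label{ex:G}
Let $H=\ell^2(\mathbb Z;\mathbb R^2)$, with points $x=(s^{(n)},t^{(n)})_{n\in\mathbb Z}$. Put
\begin{gather*}
g_n(r)=2^ng(2^{-n}r),\qquad e^{(n)}=t^{(n)}-\eta g_n(s^{(n)}),\qquad\chi(x)=\tfrac18\bigl(\|s_-\|+\|e_-\|\bigr),\\
\tau^{(n)}=\min\{(\chi(x)-2^n)_+,2^n\},\qquad k^{(n)}=(\tau^{(n)}-s^{(n)})_+.
\end{gather*}
Define
\[
G(x)^{(n)}=\beta\Bigl(g_n(s^{(n)})-k^{(n)},\ t^{(n)}-\eta(g_n-g_n'g_n)(s^{(n)})-k^{(n)}\Bigr).
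\]
Equivalently, $G(x)^{(n)}=2^n\Phi(2^{-n}s^{(n)},2^{-n}t^{(n)};2^{-n}k^{(n)})$. The starting point has $s^{(0)}=t^{(0)}=1$ and all other coordinates zero.
\end{example}

\begin{lemma}\label{lem:mono}
The operator $G$ is monotone and $\gamma$-Lipschitz, and $G(0)=0$.
\end{lemma}
\begin{proof}
Clearly $G(0)=0$. The intervals $[2^n,2^{n+1})$ partition $(0,\infty)$, so $\|\Delta\tau\|\le\sum_n|\Delta\tau^{(n)}|=|\Delta\chi|$. Also $|\Delta\chi|\le\frac14\|\Delta x\|$, whence $\|\Delta k\|\le\frac54\|\Delta x\|$. By the last statement of Lemma \ref{lem:g}, each of the two components of $G$ is $\beta(\frac94+\eta)$-Lipschitz. So $G$ maps $H$ into $H$ and is $4\beta$-Lipschitz.

Let $\mathsf g,\mathsf k,\mathsf t$ be the $\ell^2$ norms of $\Delta(g_n(s^{(n)}))_n$, $\Delta k$ and $\Delta t$, and let $S^2=\mathsf g^2+\mathsf k^2+\mathsf t^2$. Since $s_-=(k-\tau)_+$, we have
\[
8|\Delta\chi|\le\mathsf k+|\Delta\chi|+\mathsf t+\eta\mathsf g,
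\]
and therefore $|\Delta\chi|\le\sqrt3\,S/7\le S/4$. Every nondecreasing $1$-Lipschitz function $f$ on $\mathbb R$ satisfies $\Delta f\,\Delta r\ge(\Delta f)^2$. We apply this to $g_n$ and to $r\mapsto r_+$. The latter gives $-\langle\Delta k,\Delta s\rangle\ge\mathsf k^2-\mathsf k|\Delta\chi|$. Hence
\[
\beta^{-1}\langle\Delta G,\Delta x\rangle\ge S^2-\mathsf k|\Delta\chi|-\mathsf k\mathsf t-\eta\mathsf g\mathsf t\ge\Bigl(1-\frac14-\frac12-\frac\eta2\Bigr)S^2\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dich}
There is $c_2\ge\gamma^{-2}$ with the following property. Run Algorithm \ref{alg} on Example \ref{ex:G} with any $\Theta_j\in[0,1]$. If $N\ge2$, $J\le N$ and $\sum_{j=0}^{J-1}\sigma_j>c_2N$, then
\begin{equation}\label{eq:blow}
\|x_J\|\ge\beta N/4\qquad\text{and}\qquad\|G(x_J)\|\ge\beta^3/16.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to cells.} At a point where all $s^{(n)}$ and $e^{(n)}$ are nonnegative, we have $\chi=0$ and $k=0$. Suppose that $x_0,\dots,x_j$ are such points. Then, up to step $j$, each rescaled pair $2^{-n}(s^{(n)},t^{(n)})$ follows \eqref{eq:cell} with inputs $k_i=2^{-n}k^{(n)}(w_i)$, and these satisfy (b). By \eqref{eq:s} and \eqref{eq:e}, $x_{j+1}$ is again such a point. So Lemmas \ref{lem:cell} and \ref{lem:block} apply to every rescaled cell at all times.

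\emph{Step 2: storage and amplification.} Put $\chi_j=\chi(w_j)$ and $\chi_{-1}=1$. We claim that if $\chi_i>0$, then
\begin{equation}\label{eq:load}
\text{some rescaled cell $n$ with $2^n>\chi_i/4$ has $s_{i+1}\ge\beta$.}
\end{equation}
For $i=-1$, take $n=0$. Otherwise choose $n$ with $2^{n+1}\le\chi_i<2^{n+2}$. The rescaled input is $k_i=(1-\hat s_i)_+\ge1-s_i$, so \eqref{eq:s} gives $s_{i+1}\ge(1-2\beta)s_i+\beta\ge\beta$.

Let $I$ be a block of length $m\ge m_0$ that starts at $j_0>i$. In the cell from \eqref{eq:load}, both $k_j$ and $-\hat e_j$ are at most $9\cdot2^{-n}\chi_j$. Lemma \ref{lem:block} and \eqref{eq:timer} give
\begin{equation}\label{eq:amp}
\max_{j\in I}\chi_j\ge c_1\exp(\eta m)(j_0-i)^{-4}\chi_i,\qquad c_1=(\beta/2)^8/36.
\end{equation}

If $\chi_i>N^2$ for some $0\le i<J$, then \eqref{eq:load} and \eqref{eq:timer} provide a rescaled cell with $2^n>N^2/4$ and $s_J\ge\beta/N$. Then $\|x_J\|\ge2^n\beta/N$ and $\|G(x_J)\|\ge\beta2^ng(\beta/N)$, which imply \eqref{eq:blow}. It remains to show that $\sum_{j=0}^{J-1}\sigma_j=O(N)$ whenever $\chi_j\le N^2$ for all $j<J$.

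\emph{Step 3: long blocks are exponentially rare.} Going from left to right, partition $\{0,\dots,J-1\}$ into blocks $I_1,I_2,\dots$, each as long as possible. Let $m_b$ be the length of $I_b$. By maximality, $\pi_{\min I_b,\min I_{b+1}}<1/2$. Hence $\pi_{ij}\le2^{1-d}$ when $i\in I_b$, $j\in I_{b+d}$ and $i\le j$. Since also $\pi_{-1,j}\le\pi_{0j}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sum}
\sum_{j=0}^{J-1}\sigma_j\le2\sum_{d\ge0}2^{1-d}\sum_bm_bm_{b+d}\le8\sum_bm_b^2\le16\sum_{m\ge1}m\,r(m),
\end{equation}
where $r(m)$ counts the blocks of the partition of length at least $m$.

Let $m\ge m_0$ and $r=r(m)\ge1$. Put $i_0=-1$, and let $i_1<\dots<i_r$ maximize $\chi_j$ on these $r$ blocks. The gaps $i_l-i_{l-1}$ add up to at most $N$. By \eqref{eq:amp} and the arithmetic--geometric mean inequality,
\[
N^2\ge\chi_{i_r}\ge\prod_{l=1}^r\frac{c_1\exp(\eta m)}{(i_l-i_{l-1})^4}\ge\bigl(c_1\exp(\eta m)(r/N)^4\bigr)^r.
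\]
Compare the base of the last power with $\exp(\eta m/2)$. We find that either
\[
r(m)\le c_1^{-1/4}N\exp(-\eta m/8)\qquad\text{or}\qquad m\,r(m)\le4\eta^{-1}\log N.
\]
As $r(m)\ge1$, the second alternative requires $m\le4\eta^{-1}\log N$. For $m<m_0$ we use $m\,r(m)\le N$. So the right side of \eqref{eq:sum} is $O(N+\log^2N)=O(N)$.
\end{proof}

We can now prove the main lower bound.

\begin{theorem}\label{thm:sharp}
Let $\lambda,L>0$ with $\gamma=\lambda L<1$.
\begin{enumerate}
\item For every $N\ge2$ there are an operator $B$ on $\ell^2$ satisfying Assumption \ref{ass}, with $B(0)=0$, and a point $x_0\ne0$ such that, for every sequence $\{\Theta_j\}\subset[0,1]$, Algorithm \ref{alg} gives
\[
\min_{0\le j\le N}\|B(x_j)\|\ge\frac{c\,\|x_0\|}{\lambda\sqrt N}.
\]
\item There is one such pair $(B,x_0)$ for which $\|B(x_j)\|\ge c\|x_0\|/(\lambda\sqrt j\log j)$ for every $j\ge2$ and every $\{\Theta_j\}\subset[0,1]$.
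\item Fix $\{\Theta_j\}\subset[0,1]$, and let $\varepsilon_N$ be the supremum of the residuals at time $N$ over the rotations of Example \ref{ex:rot}. If $\liminf_N\sqrt N\varepsilon_N=0$, then the iterates for $B=\lambda^{-1}G$, started as in Example \ref{ex:G}, are unbounded.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\omega_N=(6c_2N)^{-1/2}\le\gamma$.

(i) Let $B$ be the orthogonal direct sum of $G$ and the rotation with frequency $\omega_N$, with the starting points given above. Then $\|x_0\|=\sqrt3$, and Assumption \ref{ass} holds by Lemma \ref{lem:mono}. For a given sequence $\{\Theta_j\}$, the two summands evolve independently. Let $J\le N$. If $\sum_{j=0}^{J-1}\sigma_j\le c_2N$, then \eqref{eq:rot} gives $\|B(x_J)\|\ge\omega_N/2$. Otherwise Lemma \ref{lem:dich} gives $\|B(x_J)\|\ge\beta^3/16$.

(ii) Take the direct sum of $G$ and all the rotations with frequencies $\omega_{2^n}$, $n\ge1$, and start the $n$th rotation at $1/n$. Given $J\ge2$, choose $N=2^n\in[J,2J)$. The same argument gives $\|B(x_J)\|\ge\min\{\beta^3/16,\ \omega_N/(2n)\}$.

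(iii) There are infinitely many $N$ with $\varepsilon_N<\omega_N/2$. For these, \eqref{eq:rot} forces $\sum_{j=0}^{N-1}\sigma_j>c_2N$, and Lemma \ref{lem:dich} gives $\|x_N\|\ge\beta N/4$.
\end{proof}

The choice $\Theta_j=0$ attains the order in (i) \cite{GLG,COZ}. Part (iii) applies in particular to the switching sequence of Theorem \ref{thm:affine}.

\subsection{Arbitrary nonnegative parameters}
When $\Theta_j$ may exceed $1$, a single step can make $\sigma_j$ very large and can nearly annihilate a given rotation. The next example therefore contains several rotations, together with coordinates that detect isolated large values of $\sigma_j$.

\begin{example}\label{ex:all}
Let $N$ be a large power of two, and put
\[
R=\frac{1}{\sqrt N\log^2N},\qquad n=\lceil\sqrt{\log N}\rceil,\qquad\omega=\frac{R}{2n}(4N^3)^{-1/n}.
\]
The coordinates, and the corresponding components of $B$, are
\[
\begin{array}{lll}
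(s,t)\in\mathbb R^2:&\Phi(s,t;0),\\[2pt]
y^{(l)}\in\mathbb R:&\beta\bigl(2^{-l}y^{(l)}_+-y^{(l)}_-\bigr),&0\le l\le\log_2N,\\[2pt]
r\in\mathbb R:&(\beta/N)(r-\chi),\\[2pt]
\zeta^{(m)}\in\mathbb C:&\ii m\omega\,\zeta^{(m)},&1\le m\le n.
\end{array}
\]
Here $\chi$ is the Euclidean norm of the vector $\bigl(e(s,t)_-,(y^{(l)}_-)_l\bigr)$. Every coordinate starts at $1$, so $\|x_0\|^2=O(\log N)$. Clearly $B(0)=0$.

The first two rows form a $2\beta$-Lipschitz map, and the third is $3\beta/N$-Lipschitz. The last row is a direct summand with Lipschitz constant $n\omega\le R/2$. So $B$ is $\gamma$-Lipschitz for large $N$. The first row contributes at least $\beta\bigl((\Delta g)^2+(\Delta t)^2-\eta|\Delta g\,\Delta t|\bigr)\ge\frac\beta4(\Delta e)^2$ to $\langle\Delta B,\Delta x\rangle$, and the second at least $\beta\sum_l(\Delta y^{(l)}_-)^2$. Their sum is at least $\frac\beta4(\Delta\chi)^2$. The third row contributes at least $-\frac{\beta}{4N}(\Delta\chi)^2$, and the last contributes zero. Hence $B$ is monotone.
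\end{example}

\begin{theorem}\label{thm:all}
Let $\lambda,L>0$ with $\gamma=\lambda L<1$. For every $N\ge N_0(\gamma)$ there are an operator $B$ in dimension $O(\log N)$ satisfying Assumption \ref{ass}, with $B(0)=0$, and a point $x_0\ne0$ such that, for every sequence $\{\Theta_j\}\subset[0,\infty)$, Algorithm \ref{alg} gives
\[
\min_{0\le j\le N}\|B(x_j)\|\ge\frac{\|x_0\|}{\lambda\sqrt N}\exp\bigl(-4\sqrt{\log N}\bigr).
\]
\end{theorem}
\begin{proof}
First let $N$ be a large power of two. Use Example \ref{ex:all}, fix $J\le N$, and put $\chi_j=\chi(w_j)$.

\emph{Step 1: a priori bounds.} The pair $(s,t)$ is a cell in case (a), so $e_j\ge0$. Fix $l$, and write $y=y^{(l)}$ and $\epsilon=\beta2^{-l}$. If $y_0,\dots,y_j>0$, then the $y$-component of $v_j$ is $b_j=\epsilon\sum_{i=-1}^j\pi_{ij}y_i>0$, and
\begin{equation}\label{eq:y}
\begin{split}
y_{j+1}&=y_j-\epsilon(y_j-b_j)_++\beta(b_j-y_j)_+\\
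&\ge(1-\epsilon)y_j+\beta(b_j-y_j)_+\ge\beta b_j.
\end{split}
\end{equation}
So all $y_j$ are positive and $\chi(x_j)=0$. By a similar induction, the $r$-component of $v_j$ is nonnegative and
\[
r_{j+1}\ge(1-\beta/N)r_j+(\beta/N)\chi_j>0.
\]
If $\chi_i>N^2$ for some $i<J$, then $r_J\ge\beta N/2$ and $\|B(x_J)\|\ge\beta^2/2$, which is more than we need. So assume that $\chi_j\le N^2$ for $j<J$. By \eqref{eq:t} and \eqref{eq:y}, each of $t_j$ and $y_j$ increases by at most $\beta\chi_j$ in step $j$. Together with \eqref{eq:id}, this gives
\begin{equation}\label{eq:apriori}
y_J\le N^3/2,\qquad V_j\le t_j+\chi_j\le N^3\quad(0\le j<J).
\end{equation}

\emph{Step 2: the memory is short.} We have $V_{-1}=\beta e_0\ge\beta/2$ and $V_0=(1+\Theta_0)V_{-1}$. By \eqref{eq:V} and \eqref{eq:timer}, $V_i\ge N^{-5}$ for $-1\le i<J$. The geometric mean is superadditive, so for $-1\le i<j<J$,
\[
\bigl(\pi_{ij}^{1/(j-i)}+\beta^2\bigr)^{j-i}\le\prod_{k=i+1}^j(\Theta_k+\beta^2)\le\frac{V_j}{V_i}\le N^8.
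\]
Let $W=\lceil8\log N/\log(1+\eta)\rceil$. Then $\pi_{ij}\le(1-\eta)^{j-i}$ whenever $j-i\ge W$. Since $W\to\infty$ and $RW\to0$ as $N\to\infty$, we have for large $N$
\begin{equation}\label{eq:tail}
(1-R)^{-W}\le2,\qquad\sum_{i\le j-W}\pi_{ij}(1-R)^{i-j-1}\le1\quad(0\le j<J).
\end{equation}

\emph{Step 3: large values of $\sigma_j$ are rare.} Put $\tilde y_j=(1-\epsilon)^{-j}y_j$ for $j\ge0$, and $\tilde y_j=1$ for $j<0$. This sequence is nondecreasing by \eqref{eq:y}. By \eqref{eq:tail}, $\sum_{i>j-W}\pi_{ij}\ge\sigma_j-1$. So the last bound in \eqref{eq:y} gives
\[
\tilde y_{j+1}\ge\beta\epsilon(\sigma_j-1)\tilde y_{j+1-W}\ge2\tilde y_{j+1-W}\qquad\text{if }\sigma_j\ge3\beta^{-2}2^l.
\]
Let $h_l$ be the number of such indices $j\in[0,J)$. At least $h_l/W$ of them are congruent modulo $W$. Hence $2^{h_l/W}\le\tilde y_J\le N^3\exp(2\epsilon N)$, so that $h_l=O\bigl(W(\log N+2^{-l}N)\bigr)$. Put $\bar\sigma_j=\min\{\sigma_j,4N/\beta\}$. Summing over the dyadic levels, we obtain
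\begin{equation}\label{eq:trunc}
\sum_{j=0}^{J-1}\bar\sigma_j\le3\beta^{-2}\Bigl(N+\sum_{l=0}^{\log_2N}2^lh_l\Bigr)=O(N\log^2N).
\end{equation}

\emph{Step 4: a bound on a complex disc.} Let $P_j(a)$ be the $j$th iterate, with the same parameters, for multiplication by $a\in\mathbb C$ started at $1$. Put $Q_j(a)=(1-a)^{-j}P_j(a)$ for $j\ge0$, and $Q_{-1}=1$. By \eqref{eq:rec},
\[
Q_{j+1}(a)=Q_j(a)+a^2\sum_{i=-1}^j\pi_{ij}(1-a)^{i_+-j-1}Q_i(a).
\]
So each $Q_j$ is holomorphic for $|a|<1$, has nonnegative Taylor coefficients, and satisfies $Q_j(0)=1$. The numbers $q_j=Q_j(R)$ are nondecreasing, and \eqref{eq:tail} gives
\begin{equation}\label{eq:q}
q_{j+1}\le q_j+3R^2\sum_{i=-1}^j\pi_{ij}q_i,\qquad0\le j<J.
\end{equation}

We compare $q_j$ with $\tilde y_j$ for $l=\log_2N$. Here $\epsilon=\beta/N$ and $\tilde y_j/2\le y_j\le\tilde y_j$. Put $S_j=\sum_{i=-1}^j\pi_{ij}\tilde y_i\le\sigma_j\tilde y_j$. If $S_j\ge4\tilde y_j/\epsilon$, then $b_j-y_j\ge\epsilon S_j/4$, and \eqref{eq:y} gives
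\[
\tilde y_{j+1}\ge\tilde y_j+\beta\epsilon S_j/4\ge\tilde y_j+3R^2S_j
\]
for large $N$. Otherwise $S_j\le\bar\sigma_j\tilde y_j$. In both cases $\tilde y_j+3R^2S_j\le(1+3R^2\bar\sigma_j)\tilde y_{j+1}$. Induction with \eqref{eq:q} now shows that
\[
q_j\le\tilde y_j\prod_{i=0}^{j-1}(1+3R^2\bar\sigma_i),\qquad0\le j\le J.
\]
By \eqref{eq:trunc}, the product is at most $2$ for large $N$. With \eqref{eq:apriori}, we conclude that $|Q_J(a)|\le q_J\le2N^3$ for $|a|\le R$.

\emph{Step 5: one rotation survives.} Cauchy's estimate bounds the $n$th derivative of $Q_J$ by $2N^3n!(2/R)^n$ on $|a|\le R/2$. This disc contains the segment $[0,\ii n\omega]$. So the $n$th finite difference satisfies
\[
\Bigl|\sum_{m=0}^n(-1)^m\binom nmQ_J(\ii m\omega)\Bigr|\le2N^3\Bigl(\frac{2n\omega}{R}\Bigr)^n=\frac12.
\]
Since $Q_J(0)=1$, some $m\in\{1,\dots,n\}$ has $|P_J(\ii m\omega)|\ge|Q_J(\ii m\omega)|\ge2^{-n-1}$. The coordinate $\zeta^{(m)}$ of $x_J$ equals $P_J(\ii m\omega)$. Therefore
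\[
\frac{\|B(x_J)\|}{\|x_0\|}\ge\frac{\omega\,2^{-n-1}}{\|x_0\|}\ge N^{-1/2}\exp\bigl(-(3+\log2+o(1))\sqrt{\log N}\bigr).
\]
As $3+\log2<4$, the theorem follows for all large $N$ by passing to the next power of two.
\end{proof}

\section{Conclusion}\label{sec:con}
The effect of the conjugate gradient-type direction of \cite{ACK} depends on whether the operator is affine. On affine monotone equations, switching its parameter between $0$ and $1$ gives the optimal residual $O(1/N)$ at a constant step size. On monotone Lipschitz problems, the best order attainable with parameters in $[0,1]$ is exactly $N^{-1/2}$, and larger parameters cannot improve the exponent, even when the operator is known in advance. For sequences in $[0,1]$, acceleration on bilinear games forces divergence on a nonlinear monotone problem.

These results concern the main iterates $x_j$ of the method without an anchor, and the upper bound concerns $C=H$. We have not treated negative parameters or the combination of the direction with an anchor. We also do not know whether the factor $\exp(-4\sqrt{\log N})$ in Theorem \ref{thm:all} can be removed.

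\begin{thebibliography}{99}\small
\bibitem{ACK} I.~Arzuka, P.~Chaipunya, and P.~Kumam. A self-adaptive subgradient extragradient method with conjugate gradient-type direction for pseudomonotone variational inequalities. arXiv:2505.03614, 2025.

\bibitem{ACK2} I.~Arzuka, P.~Chaipunya, and P.~Kumam. An extragradient method with conjugate gradient-type direction for solving variational inequalities with application. \emph{Carpathian Journal of Mathematics}, 41(4):951--957, 2025.

\bibitem{Az} W.~Azizian, D.~Scieur, I.~Mitliagkas, S.~Lacoste-Julien, and G.~Gidel. Accelerating smooth games by manipulating spectral shapes. In \emph{AISTATS}, 2020.

\bibitem{COZ} Y.~Cai, A.~Oikonomou, and W.~Zheng. Finite-time last-iterate convergence for learning in multi-player games. In \emph{NeurIPS}, 2022.

\bibitem{CGR} Y.~Censor, A.~Gibali, and S.~Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. \emph{Journal of Optimization Theory and Applications}, 148:318--335, 2011.

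\bibitem{LA} T.~Chavdarova, M.~Pagliardini, S.~U. Stich, F.~Fleuret, and M.~Jaggi. Taming GANs with Lookahead-Minmax. In \emph{ICLR}, 2021.

\bibitem{CP} M.~Crouzeix and C.~Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. \emph{SIAM Journal on Matrix Analysis and Applications}, 38(2):649--655, 2017.

\bibitem{GPD} N.~Golowich, S.~Pattathil, and C.~Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. In \emph{NeurIPS}, 2020.

\bibitem{GPDO} N.~Golowich, S.~Pattathil, C.~Daskalakis, and A.~Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In \emph{COLT}, 2020.

\bibitem{GLG} E.~Gorbunov, N.~Loizou, and G.~Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In \emph{AISTATS}, 2022.

\bibitem{GTD} B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

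\bibitem{IY} H.~Iiduka and I.~Yamada. A use of conjugate gradient direction for the convex optimization problem over the fixed point set of a nonexpansive mapping. \emph{SIAM Journal on Optimization}, 19(4):1881--1893, 2009.

\bibitem{KS} G.~Kornowski and O.~Shamir. Open problem: Anytime convergence rate of gradient descent. In \emph{COLT}, 2024.

\bibitem{Kor} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Matecon}, 12:747--756, 1976.

\bibitem{MZ} J.~Ma and J.~Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.

\bibitem{SA} H.~Shugart and J.~M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.

\bibitem{WZCL} Y.~Wu, W.~Zheng, Y.~Cai, and H.~Luo. Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764, 2026.

\bibitem{YR} T.~Yoon and E.~K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In \emph{ICML}, 2021.
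\end{thebibliography}

\end{document}
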